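# An Integral Test for Self-Normalized Martingales and the Symmetries of Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

A self-normalized inequality bounds $\|S_t\|^2_{V_t^{-1}}$ by a function of the Gram matrix $V_t$. Many such functions are known to work, and Chen, Qian, Rakhlin and Zhivotovskiy (2026) showed that for $d\ge2$ no sublinear bound can ignore $V_t$. We determine which functions work.

For time-uniform bounds the answer is an integral test on the cone of positive definite matrices. It implies that every valid inequality is, up to a factor $O(d^2)$, a union bound over log-determinant inequalities. For bounds depending only on the eigenvalues of $V_t$, we obtain a characterization with universal constants.

We then allow dependence on the horizon $T$. Under any fixed constraint on $V_T$, the worst-case self-normalized martingale is of order $1$, $\log T$ or $T$. In the last two cases the minimax regret of online linear regression has the same order. Finally, in every dimension we give logarithmic confidence and regret bounds that are invariant under rescaling each coordinate, and we show that this is essentially the largest possible symmetry. An algebraic group admits a sublinear invariant bound if and only if it contains no nontrivial unipotent matrix.

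## 1 Introduction

The play staged by Chen et al. (2026) has two leading roles, martingales and regret. We give three acts to a member of its supporting cast, the right-hand side of the inequality.

**Act I: Which boundaries are valid?** Let $X_t\in\mathbb R^d$ be predictable, let $Y_t$ be conditionally $1$-sub-Gaussian, and put
$$S_t=\sum_{i\le t}Y_iX_i,\qquad V_t=\sum_{i\le t}X_iX_i^\top,\qquad R_t=\|S_t\|_{V_t^{-1}}^2 .$$
For a fixed $\Gamma\succ0$, the method of mixtures (de la Peña et al., 2009; Abbasi-Yadkori et al., 2011) shows that with probability at least $1-\delta$, for all $t$,
$$\|S_t\|^2_{(V_t+\Gamma)^{-1}}\le\log\det(I+\Gamma^{-1}V_t)+2\log(1/\delta).\tag{1}$$
Whenever $\Gamma\preceq V_t$, twice the right-hand side bounds $R_t$.

Other boundaries are possible. Whitehouse et al. (2023) use an iterated logarithm and the condition number, and Janz (2026) mixes over the scale of $\Gamma$. The known lower bounds are examples showing that particular terms cannot be dropped (Lai and Wei, 1982; Lattimore, 2023; Whitehouse et al., 2023).

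For a scalar random walk the Kolmogorov–Erdős integral test describes the valid boundaries (Erdős, 1942), and mixtures essentially attain them (Robbins and Siegmund, 1970). We know of no analogue for adaptive vector designs, where the design steers $V_t$ through a partially ordered cone in response to the noise. General results reduce validity to other statements about martingales (Foster et al., 2015; Ramdas et al., 2020), but give no geometric criterion on the boundary.

**Act II: Paying with the horizon.** A bound that may grow with $T$ can depend less on $V_T$. Chen et al. (2026) settled the extreme case of no dependence at all, answering a question of Gaillard et al. (2019). Both $R_T$ and the regret against all of $\mathbb R^d$ are of order $\log T$ when $d=1$, and of order $T$ when $d\ge2$. This leaves open what must be known about $V_T$ to escape the linear rate, and whether other rates occur.

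**Act III: How much invariance is possible?** The statistic $R_T$ is unchanged by every invertible linear map of the covariates. For $d\ge2$, no useful bound can share all of this symmetry. A natural part to keep is invariance under changing the unit of each coordinate. Forecasters with this property are known for Lipschitz losses, with regret growing in a weighted norm of the comparator (Ross et al., 2013; Kotłowski, 2017; Kempka et al., 2019). We ask which groups are compatible with logarithmic bounds that are uniform in the comparator.

**Finale.** We answer all three questions.

- **Valid boundaries.** We characterize the time-uniform boundaries by an integral test (Theorem 3). It rests on a lower bound that holds for *every* set of Gram matrices (Theorem 2). For spectral boundaries the characterization is dimension-free (Theorem 4).
- **Finite horizons.** One combinatorial parameter determines both the martingale and the minimax regret, under any constraint on $V_T$, within a factor $O(d^2\log T)$ (Theorem 5). For a fixed constraint only three rates occur (Corollary 6).
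- **Symmetries.** We give unit-free logarithmic bounds in every dimension, including a polynomial-time forecaster (Theorem 7). We then classify the algebraic groups that admit a sublinear invariant bound (Theorem 8).

## 2 Preliminaries

The symbols $\lesssim$ and $\asymp$ hide universal constants, $|\cdot|$ is the Euclidean norm, and $T\ge2d$ throughout. A *process* is a sequence $(X_t,Y_t)$ in which $X_t$ is $\mathcal F_{t-1}$-measurable, $Y_t$ is $\mathcal F_t$-measurable, and
$$\mathbb E[e^{\alpha Y_t}\mid\mathcal F_{t-1}]\le e^{\alpha^2/2}\qquad\text{for all }\alpha\in\mathbb R .$$
It is *dyadic* if the $Y_t$ are independent uniform signs and $X_t$ is a function of the earlier signs.

Let $\mathcal P$ be the cone of positive definite $d\times d$ matrices. For nonempty $A\subseteq\mathcal P$, define
$$\mathcal R(A,T)=\sup\{\mathbb E R_T:\text{ dyadic processes with }V_T\in A\text{ on every path}\},$$
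and let $\mathcal R(A)=\sup_T\mathcal R(A,T)$. Only the final Gram matrix is constrained. A deterministic design gives $\mathcal R(A,T)\ge d$.

**Lemma 1.** *Suppose that each path of a dyadic process of length $n$ is assigned a matrix $V\in A$ with $V_n\preceq V$. Then $\mathcal R(A,T)\ge\mathbb E\|S_n\|^2_{V^{-1}}$ for all $T\ge n+d$.*

*Proof.* Append the $d$ columns of $(V-V_n)^{1/2}$, followed by zeros. Then $V_T=V$, and conditional Jensen's inequality gives the claim. ∎

We equip $\mathcal P$ with the Thompson metric
$$\rho(V,W)=\min\{r\ge0:e^{-r}W\preceq V\preceq e^rW\}.$$
A set is *separated* if its pairwise distances exceed $1$. Let $N(A)$ be the supremum of the sizes of separated subsets of $A$. It is finite exactly when $A$ is $\rho$-bounded. The maps $V\mapsto gVg^\top$, $g\in GL_d(\mathbb R)$, act transitively on $\mathcal P$. They preserve both $\rho$ and the measure
$$\nu(dV)=(\det V)^{-(d+1)/2}\,dV.$$
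We say that $U$ *whitens* $V$ if $UVU^\top=I$. In that case $|Ux|=\|x\|_{V^{-1}}$.

### 2.1 A prediction game with a constrained Gram matrix

In round $t$ a forecaster sees $x_t\in\mathbb R^d$, predicts $\hat y_t$, and then sees $y_t\in[-1,1]$. Its regret is
$$\mathbf{Reg}(T)=\sum_{t\le T}(\hat y_t-y_t)^2-\inf_{\theta\in\mathbb R^d}\sum_{t\le T}(\langle\theta,x_t\rangle-y_t)^2 .$$
Let $\mathbf{Reg}(A,T)$ be the minimax regret over sequences with $V_T\in A$. As in Chen et al. (2026), completing the square gives $\mathbf{Reg}(T)=R_T+\sum_t(\hat y_t^2-2\hat y_ty_t)$. Taking expectations under a dyadic process, and noting that predicting zero has regret at most $T$, we get
$$\mathcal R(A,T)\le\mathbf{Reg}(A,T)\le T.\tag{2}$$

## 3 Time-uniform self-normalized inequalities

### 3.1 General boundaries: an integral test

A union bound over (1) shows that $\mathcal R(A)\lesssim d+\log N(A)$. Our first theorem says that an adaptive design can always exploit the metric entropy of $A$, whatever its shape.

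**Theorem 2.** *For every nonempty $A\subseteq\mathcal P$,*
$$d+\frac{\log\min\{N(A),T\}}{d^2}\;\lesssim\;\mathcal R(A,T)\;\lesssim\;d+\log N(A).$$

For $K\ge1$, call $F:\mathcal P\to[0,\infty]$ *$K$-valid* if, for every process and every $\delta\in(0,1)$, with probability at least $1-\delta$,
$$R_t\le K\big(F(V_t)+d+\log(1/\delta)\big)\qquad\text{for all }t\text{ with }V_t\succ0 .$$
Put $F_*(W)=\inf\{F(V):\rho(V,W)<1\}$. This function is upper semicontinuous, hence measurable.

**Theorem 3 (Integral test).** *For any $F:\mathcal P\to[0,\infty]$, the following are equivalent.*

1. *$F$ is $K$-valid for some $K$.*
2. *For some $K>0$,*
$$\int_{\mathcal P}e^{-KF_*(V)}\,\frac{dV}{(\det V)^{(d+1)/2}}<\infty .$$
3. *There are a constant $K$, countably many $\Gamma_j\in\mathcal P$, and weights $\pi_j>0$ with $\sum_j\pi_j\le1$, such that each $V$ with $F(V)<\infty$ satisfies, for some $j$,*
$$\Gamma_j\preceq V,\qquad\log\det(I+\Gamma_j^{-1}V)+2\log(1/\pi_j)\le K(F(V)+d).$$

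*If statement 1 holds with constant $K$, then statement 3 holds with constant $O(d^2K)$.*

When $F$ is $\rho$-Lipschitz, $F_*$ can be replaced by $F$. For $d=1$ the condition reads $\int e^{-KF(v)}dv/v<\infty$, which is the Kolmogorov–Erdős test without its sharp constant. Statement 3 says that in fixed dimension no method improves on mixtures by more than a constant factor.

The proof of Theorem 2 uses the following objects.

**Definition.** A *split of arity $m\ge2$* consists of vectors $z_1,\dots,z_{m-1}$ and unit vectors $\varphi_1,\dots,\varphi_{m-1}$ in $\mathbb R^d$. A matrix $U$ has *type* $i\in\{1,\dots,m\}$ if
$$|Uz_j|\le8^{-(i-j)}\ \text{ for all }j<i,\qquad\text{and, when }i<m,\qquad|Uz_i-\varphi_i|\le\tfrac18 .$$
A *scale tree* for $A$ is a finite rooted tree with two kinds of labels. Each internal node with $m$ children carries a split of arity $m$. Each leaf carries a matrix that whitens a member of $A$. Every leaf matrix below the $i$-th child of a node must have type $i$ for that node's split.

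Distinct types are mutually exclusive.

*Proof sketch of Theorem 2.* Take a large separated subset of $A$. If every confidence width $\|x\|_{V^{-1}}$ were concentrated over this subset, half of the subset would lie in a ball of constant radius. So some direction sorts it into $m\ge2$ large groups at different scales. Repeating this produces a scale tree.

At each node, the design tries the scales in turn until it sees a run of about $\log_2m$ positive signs. Failed trials are nearly invisible to the matrices that remain. Along any path, $\sum\log m$ accounts for the entropy of the subset, up to a factor of order $d$. ∎

The trials at a single node follow the one-dimensional lower bound of Chen et al. (2026). Passing from a packing to a tree is in the spirit of Mendelson and Vershynin (2003).

**Remark.** Theorem 2 must lose some factor of $d$. Let $A=\{I\preceq V\preceq e^rI\}$ with $d\ge2$ and $r$ large. Then (1) gives $\mathcal R(A)\lesssim dr$. But $A$ contains $I+(e^r-1)P$ for every projection $P$ of rank $\lfloor d/2\rfloor$, and packing these projections at scale $2e^{-r/2}$ gives $\log N(A)\gtrsim d^2r$. We do not know whether $d^2$ in Theorem 2 can be reduced to $d$.

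### 3.2 Spectral boundaries: dimension-free constants

With $\Gamma$ a multiple of the identity, the standard boundaries depend only on the eigenvalues of $V_t$. For this class nothing is lost in the dimension. Define
$$\Delta(V)=\log\det\frac{V}{\lambda_{\min}(V)},\qquad k(V)=\lfloor\log_2\lambda_{\min}(V)\rfloor,\qquad J(A)=\#\{k(V):V\in A\}.$$

**Theorem 4.** *If $A$ is invariant under orthogonal conjugation, then*
$$\mathcal R(A)\asymp d+\sup_{V\in A}\Delta(V)+\log J(A).$$
*Moreover, $\Delta(V)+f(k(V))$ is $O(1)$-valid whenever $\sum_{k\in\mathbb Z}e^{-f(k)}\le1$. Conversely, if $F$ is $K$-valid and depends only on the eigenvalues, then $\Delta(V)+f(k(V))\lesssim K(F(V)+d)$ for some such $f$ and all $V$.*

Thus the determinant term is necessary at every individual spectrum. The only freedom left in a spectral inequality is a one-dimensional boundary for $\lambda_{\min}$, such as the iterated logarithm.

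## 4 Self-normalized martingales and regret at a finite horizon

By Theorem 2, no time-uniform bound is constant on a $\rho$-unbounded set. This rules out exact scale invariance even for $d=1$. We now ask which sets can be handled by a bound growing slowly with $T$.

Let $D(A)$ be the supremum of the depths of complete binary scale trees for $A$. In such a tree each covariate, after whitening, is close either to zero or to a prescribed unit vector, according to the branch taken.

**Theorem 5.** *For every nonempty $A\subseteq\mathcal P$,*
$$\frac{\min\{D(A),T-d\}}{16\pi d}\le\mathcal R(A,T)\le\mathbf{Reg}(A,T)\lesssim\min\{T,\;d(D(A)+1)\log T\}.$$
*For every process, with probability at least $1-\delta$, if $V_T\in A$ then*
$$R_T\lesssim d(D(A)+1)\log T+\log(1/\delta).$$

The upper bound cannot come from a finite cover of $A$, since $N(A)$ may be infinite. Instead, a predictor tries to write each new covariate as a combination of at most $3d$ earlier ones, plus a remainder that is negligible after whitening. Each failure either adds a covariate to this list or lowers the depth of the set of surviving matrices. This adapts the standard optimal algorithm of Littlestone (1988) and the experts of Ben-David et al. (2009). We make no efficiency claim for it.

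**Corollary 6.** *For fixed nonempty $A\subseteq\mathcal P$, exactly one of the following holds as $T\to\infty$, with constants depending on $A$.*

| Geometry of $A$ | $\mathcal R(A,T)$ | $\mathbf{Reg}(A,T)$ |
|---|---|---|
| $\rho$-bounded | $\Theta(1)$ | $O(\log T)$ |
| $\rho$-unbounded, $D(A)<\infty$ | $\Theta(\log T)$ | $\Theta(\log T)$ |
| $D(A)=\infty$ | $\Theta(T)$ | $\Theta(T)$ |

*If $\mathcal R(A,T_0)<T_0/(32\pi d)$ for a single $T_0\ge2d$, then $\mathbf{Reg}(A,T)\lesssim d^2\,\mathcal R(A,T_0)\log T$ for every $T$.*

The orders found by Chen et al. (2026) are the case $A=\mathcal P$. For $d=1$, type $1$ fixes $|U|$ within a factor $9/7$, so no further split is possible and $D(\mathcal P)=1$. For $d\ge2$, the proof of Theorem 8 gives $D(\mathcal P)=\infty$.

## 5 Invariant bounds in every dimension

Let $\lambda_{\rm cor}(V)\in(0,1]$ be the least eigenvalue of the normalized Gram matrix $\big(V_{ij}/\sqrt{V_{ii}V_{jj}}\big)_{i,j}$. It measures collinearity and does not depend on the unit of any coordinate.

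**Theorem 7.** *For every process, with probability at least $1-\delta$, if $V_T\succ0$ then*
$$R_T\lesssim d\log\frac{T}{\lambda_{\rm cor}(V_T)}+\log\frac1\delta .$$
*There is a forecaster, knowing only $d$ and $T$, with $\mathbf{Reg}(T)\lesssim d\log(T/\lambda_{\rm cor}(V_T))$ on every sequence with $V_T\succ0$. A forecaster using $\mathrm{poly}(d,T)$ real operations achieves $\mathbf{Reg}(T)\lesssim d^2\log(T/\lambda_{\rm cor}(V_T))$.*

The proof applies to each coordinate an observation that Chen et al. (2026) made for $d=1$: covariates far below the final scale can be ignored.

Now let $G\subseteq GL_d(\mathbb R)$ be a group. A $G$-invariant bound is constant on each orbit $A=\{gVg^\top:g\in G\}$, so $\mathcal R(A,T)$ and $\mathbf{Reg}(A,T)$ measure the price of invariance. Recall that a matrix $u$ is *unipotent* if $u-I$ is nilpotent. The basic example is a shear, which adds a multiple of one coordinate to another.

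**Theorem 8.** *Let $G$ be a subgroup of $GL_d(\mathbb R)$ defined by polynomial equations, and let $A$ be any of its orbits in $\mathcal P$.*

1. *If $G$ is compact, then $\mathcal R(A,T)=\Theta(1)$.*
2. *If $G$ is noncompact and has no unipotent element other than $I$, then $\mathcal R(A,T)$ and $\mathbf{Reg}(A,T)$ are $\Theta(\log T)$. In a basis depending only on $G$, we have $\inf_A\lambda_{\rm cor}>0$.*
3. *If $G$ has a unipotent element other than $I$, then both quantities are $\Theta(T)$.*

So every algebraic symmetry that permits a sublinear bound is already covered by Theorem 7, after a change of basis. Invariance under a single shear is enough to force the linear rate.

## References

- Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
- K. Azoury, M. Warmuth. Relative loss bounds for on-line density estimation with the exponential family of distributions. *Machine Learning*, 2001.
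- S. Ben-David, D. Pál, S. Shalev-Shwartz. Agnostic online learning. COLT, 2009.
- N. Cesa-Bianchi, G. Lugosi. *Prediction, Learning, and Games*. Cambridge, 2006.
- F. Chen, J. Qian, A. Rakhlin, N. Zhivotovskiy. Self-normalized martingales and uniform regret bounds for linear regression. arXiv:2605.01628, 2026.
- V. de la Peña, T. L. Lai, Q.-M. Shao. *Self-Normalized Processes*. Springer, 2009.
- P. Erdős. On the law of the iterated logarithm. *Ann. Math.*, 1942.
- D. Foster, A. Rakhlin, K. Sridharan. Adaptive online learning. NeurIPS, 2015.
- P. Gaillard, S. Gerchinovitz, M. Huard, G. Stoltz. Uniform regret bounds over $\mathbb R^d$ for the sequential linear regression problem with the square loss. ALT, 2019.
- E. Hazan, C. Seshadhri. Efficient learning algorithms for changing environments. ICML, 2009.
- D. Janz. Self-normalised Bennett inequalities for Hilbert-valued martingales. arXiv:2608.15874, 2026.
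- M. Kempka, W. Kotłowski, M. Warmuth. Adaptive scale-invariant online algorithms for learning linear models. ICML, 2019.
- W. Kotłowski. Scale-invariant unconstrained online learning. ALT, 2017.
- T. L. Lai, C. Z. Wei. Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Ann. Statist.*, 1982.
- T. Lattimore. A lower bound for linear and kernel regression with adaptive covariates. COLT, 2023.
- N. Littlestone. Learning quickly when irrelevant attributes abound. *Machine Learning*, 1988.
- S. Mendelson, R. Vershynin. Entropy and the combinatorial dimension. *Invent. Math.*, 2003.
- G. D. Mostow. Self-adjoint groups. *Ann. Math.*, 1955.
- A. Ramdas, J. Ruf, M. Larsson, W. Koolen. Admissible anytime-valid sequential inference must rely on nonnegative martingales. arXiv:2009.03167, 2020.
- H. Robbins, D. Siegmund. Boundary crossing probabilities for the Wiener process and sample sums. *Ann. Math. Statist.*, 1970.
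- S. Ross, P. Mineiro, J. Langford. Normalized online learning. UAI, 2013.
- V. Vovk. Competitive on-line statistics. *Int. Statist. Rev.*, 2001.
- J. Whitehouse, Z. S. Wu, A. Ramdas. Time-uniform self-normalized concentration for vector-valued processes. arXiv:2310.09100, 2023.

## A Proofs from Section 3

### A.1 Proof of Theorem 2

For the upper bound, assume $N(A)<\infty$. Take a maximal separated subset $\{W_j\}$ of $A$ and set $\Gamma_j=W_j/e$. Each $V\in A$ satisfies $\Gamma_j\preceq V\preceq e^2\Gamma_j$ for some $j$. By (1) and a union bound, $R_T\le5d+4\log(N(A)/\delta)$ with probability at least $1-\delta$. Integrating the tail gives the upper bound. The lower bound takes two steps.

**Step 1: From a scale tree to a martingale.**

**Lemma 9.** *Let $n\ge1$ be an integer. Suppose that $A$ has a scale tree in which the arities along every root-to-leaf path satisfy*
$$\sum\lfloor\log_2m\rfloor\ge n,\qquad\sum(m-1)\lfloor\log_2m\rfloor\le T-d .$$
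*Then $\mathcal R(A,T)\ge n/(16\pi d)$. If all unit vectors in the tree coincide, then $\mathcal R(A,T)\ge n/32$.*

*Proof.* Let $g$ be a standard Gaussian vector independent of the signs, and let $\kappa=(2n)^{-1/2}$. Walk down the tree with an initial budget of $n$. At a node of arity $m$, proceed as follows.

- Let $\ell$ be the smaller of $\lfloor\log_2m\rfloor$ and the remaining budget. Subtract $\ell$ from the budget.
- For $j=1,\dots,m-1$ in turn, present the covariate $\kappa\,\mathrm{sign}(\langle g,\varphi_j\rangle)z_j$ for $\ell$ rounds. Let $\xi_j$ be the sum of the $\ell$ signs received.
- As soon as some $\xi_j=\ell$, declare *success* and move to child $j$. If no trial succeeds, move to child $m$.

When the budget is exhausted, choose a leaf below the current node by a fixed rule. Let $U$ be its matrix and let $V\in A$ be the matrix that $U$ whitens. Pad with zero covariates up to time $T-d$. Neither the walk nor $U$ depends on $g$.

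By the definition of types, each node contributes at most $\kappa^2\ell\,((9/8)^2+1/63)\le2\kappa^2\ell$ to $\sum_t|UX_t|^2$. Hence $\mathrm{tr}(UV_{T-d}U^\top)\le1$, and so $V_{T-d}\preceq V$.

Put $Z=US_{T-d}$. For a unit vector $\varphi$ we have $\mathbb E_g[\mathrm{sign}(\langle g,\varphi\rangle)g]=\sqrt{2/\pi}\,\varphi$. Therefore, for fixed signs,
$$\mathbb E_g\langle g,Z\rangle=\kappa\sqrt{\tfrac2\pi}\sum_{\text{nodes}}\ \sum_{\text{trials }j}\xi_j\langle\varphi_j,Uz_j\rangle\ \ge\ \kappa\sqrt{\tfrac2\pi}\sum_{\text{nodes}}\ell\Big(\tfrac78\mathbf 1\{\text{success}\}-\tfrac17\Big).$$
Here a successful trial has $\langle\varphi_j,Uz_j\rangle\ge7/8$, and the failed trials at a node have $\sum_j|Uz_j|\le1/7$.

Given the past, a node succeeds with probability at least $1-(1-1/m)^{m-1}\ge1/2$. Since $7/16-1/7\ge1/4$ and the values of $\ell$ sum to $n$,
$$\mathbb E\langle g,Z\rangle\ge\kappa\sqrt{2/\pi}\;n/4 .$$
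By Cauchy–Schwarz, $\mathbb E|Z|^2\ge n/(16\pi d)$. Fix a value of $g$ for which this inequality holds, and apply Lemma 1.

If every unit vector equals $\varphi$, take $g=\varphi$ instead. The same computation gives $\mathbb E\langle\varphi,Z\rangle\ge\kappa n/4$, so $\mathbb E|Z|^2\ge n/32$. ∎

**Step 2: Large separated sets can be split.** We first note that a $\rho$-ball of radius $r$ contains at most $(1+2e^{2r})^{d^2}$ separated points. Indeed, move its center to $I$. Its members then have operator norm at most $e^r$. Two members within operator distance $e^{-r}$ are within $\rho$-distance $\log2$. The bound follows by comparing volumes.

**Lemma 10.** *There are universal constants $C_1,C_2$ with the following property. Let $\mathcal B$ consist of one whitening matrix for each member of a finite separated set. If $|\mathcal B|>e^{C_1d^2}$, then there is a split, of some arity $m$, such that at least $e^{-C_2d}m^{-2}|\mathcal B|$ members of $\mathcal B$ have each type.*

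*Proof.* Set $L=2^7$, $M=2L^2$ and $\beta=\frac12(9M^2)^{-d}$. Let $U$ be uniform on $\mathcal B$.

For $x\ne0$, consider the random integer $k_x=\lfloor\log_2|Ux|\rfloor$. Let $k_1$ be a most likely value. Recursively, let $k_i$ be a most likely value among those at distance at least $4$ from $k_1,\dots,k_{i-1}$. Write $p_1\ge p_2\ge\cdots$ for their probabilities. Step $i$ removes at most seven values, each of probability at most $p_i$. Hence
$$\mathbb P(|k_x-k_1|\ge4)\le7\sum_{i\ge2}p_i .\tag{3}$$

*Case 1: the left side of (3) exceeds $\beta$ for some $x$.* Since $\sum_{m\ge2}m^{-2}<1$, some $m\ge2$ has $p_m\ge\beta/(7m^2)$. Relabel the first $m$ values so that $k_1>\dots>k_m$, and let $\mathcal B_i=\{U:k_x=k_i\}$.

For $i<m$, the shell $\{2^{k_i}\le|v|<2^{k_i+1}\}$ is covered by at most $33^d$ balls of radius $2^{k_i}/8$ with centers in the shell. Shrink $\mathcal B_i$ to those $U$ for which $Ux$ lies in the most populated ball, and call its center $\psi_i$. Put
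$$z_i=x/|\psi_i|,\qquad\varphi_i=\psi_i/|\psi_i| .$$
Let $U\in\mathcal B_i$. If $i<m$, then $|Uz_i-\varphi_i|\le1/8$. For $j<i$,
$$|Uz_j|\le2^{k_i+1-k_j}\le2\cdot16^{-(i-j)}\le8^{-(i-j)} .$$
So every member of $\mathcal B_i$ has type $i$, and $|\mathcal B_i|\ge33^{-d}\beta|\mathcal B|/(7m^2)$. This is the required split.

*Case 2: the left side of (3) is at most $\beta$ for every $x\neq0$.* We show that $\mathcal B$ is small. Let $s(x)$ be the lower median of $|Ux|$. It is continuous, absolutely homogeneous, and positive for $x\ne0$. With probability at least $1-\beta$, the value $|Ux|$ lies in an interval whose endpoints have ratio $L$, and this interval contains $s(x)$. Hence
$$\mathbb P\big(s(x)/L\le|Ux|\le Ls(x)\big)\ge1-\beta.\tag{4}$$

Choose $a_1,\dots,a_d$ in the compact set $\{s\le1\}$ to maximize $|\det(a_1,\dots,a_d)|$. By Cramer's rule, every $x$ equals $\sum_ic_ia_i$ with $|c_i|\le s(x)$. The event $E=\{|Ua_i|\le L\text{ for all }i\}$ has probability at least $1-d\beta$. On $E$ we have $|Ux|\le dLs(x)$ for all $x$.

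Define the quadratic form $q(x)^2=\mathbb E[|Ux|^2\mathbf 1_E]$. By (4),
$$(1-(d+1)\beta)L^{-2}s(x)^2\le q(x)^2\le(1+\beta d^2)L^2s(x)^2 .$$
So $q$ is a Euclidean norm with $s/(2L)\le q\le2Ls$. Using (4) again, each $x$ with $q(x)=1$ satisfies $1/M\le|Ux|\le M$ with probability at least $1-\beta$.

Take a $1/(4M^2)$-net of the $q$-sphere with at most $(9M^2)^d$ points. With probability at least $1/2$, these inequalities hold on the whole net. In that event $|Ux|\le2M$ on the whole sphere, and consequently also
$$|Ux|\ge\frac1M-\frac{2M}{4M^2}=\frac1{2M}$$
there. Since $U^\top U=V^{-1}$, half of the separated set lies in one $\rho$-ball of radius $\log(4M^2)$. The packing bound gives $|\mathcal B|\le e^{C_1d^2}$ for a universal $C_1$, contrary to assumption. ∎

**Completing the proof.** Start from a separated subset of $A$ of size $b=\min\{N(A),\lfloor\sqrt{T/2}\rfloor\}$. Apply Lemma 10 recursively until every part has size at most $e^{C_1d^2}$, and label each leaf by a member of its part. The parts of a split are disjoint and nonempty, so the recursion ends in a scale tree.

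Along every path, $\sum(m-1)\le b$. Hence $\sum(m-1)\lfloor\log_2m\rfloor\le b^2\le T-d$. Also,
$$\log b\le C_1d^2+\sum(C_2d+2\log m)\le C_1d^2+C_3d\sum\lfloor\log_2m\rfloor .$$
Lemma 9 now gives $\mathcal R(A,T)\ge cd^{-2}\log b-C$ for universal $c,C>0$. Combining this with $\mathcal R(A,T)\ge d$ proves the lower bound. ∎

### A.2 Proof of Theorem 3

Let $A_r=\{F\le r\}$ for integers $r\ge0$, with $N(\emptyset)=0$. We show that each statement is equivalent to
$$N(A_r)\le e^{K'(r+d)}\quad\text{for some }K'\text{ and all }r.\tag{5}$$

*Statement 1 implies (5).* Integrating the tail gives $\mathcal R(A_r)\le K(r+d+1)$ for nonempty $A_r$. Let $T\to\infty$ in Theorem 2. This gives (5) with $K'\lesssim d^2K$.

*(5) implies statement 3.* For each $r$, take a maximal separated subset of $A_r$. Give each of its members $W$ the regularizer $W/e$ and the weight $2^{-r-1}/N(A_r)$. Given $V$, use $r=\lceil F(V)\rceil$ and a member $W$ with $\rho(V,W)\le1$. The log-determinant is at most $d\log(1+e^2)$, so statement 3 holds with constant $O(K'+1)$.

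*Statement 3 implies statement 1.* Apply (1) to each $\Gamma_j$ at level $\pi_j\delta$, and use $V_t+\Gamma_j\preceq2V_t$ for the selected $j$.

*Statement 2 is equivalent to (5).* By invariance, all open $\rho$-balls of radius $s$ have the same measure $b_s\in(0,\infty)$. Packing and covering give
$$b_{1/2}N(A_r)\le\nu\{F_*\le r\},\qquad\nu\{F_*<r\}\le b_2N(A_r).$$
So (5) holds exactly when $\nu\{F_*\le r\}$ is finite and grows at most exponentially in $r$. This is equivalent to statement 2, by Markov's inequality in one direction and summation over level sets in the other. ∎

### A.3 Proof of Theorem 4

**Upper bounds.** If $k(V)=k$, then $2^kI\preceq V$ and $\log\det(I+2^{-k}V)\le d\log3+\Delta(V)$. Apply (1) with $\Gamma=2^kI$ at level $\delta e^{-f(k)}$. This shows that $\Delta(V)+f(k(V))$ is $O(1)$-valid. Taking $f=\log J(A)$ on the scales met by $A$, and $f=\infty$ elsewhere, gives the upper bound on $\mathcal R(A)$.

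**The scale term.** Choose $m$ members of $A$ whose values $k(V)$ differ pairwise by at least $7$. We can take $m\ge J(A)/7$, or any $m$ if $J(A)=\infty$. By orthogonal invariance we may take them diagonal, with least eigenvalues $\mu_1<\dots<\mu_m$ in the last position. Then $\mu_{i+1}\ge64\mu_i$.

For the split $z_i=\sqrt{\mu_i}\,e_d$, $\varphi_i=e_d$, the inverse square root of the $i$-th matrix has type $i$. Lemma 9 gives $\mathcal R(A)\ge\lfloor\log_2m\rfloor/32$. Since $\mathcal R(A)\ge1$, we get $\mathcal R(A)\gtrsim\log J(A)$.

**The determinant term.** Fix $V\in A$. Rescale $A$ so that $V$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_d=1$, and let $\Lambda=\mathrm{diag}(\lambda_i)$. Put $n_i=\lfloor\log_{100}\lambda_i\rfloor$ and $n=\sum_in_i$, so that $\Delta(V)\lesssim n+d$. Since $\mathcal R(A)\ge d$, we may assume $n\ge d$. Let $\kappa=(6n)^{-1/2}$.

For each $i<d$ and $t=1,\dots,n_i$, present the covariate $x_{i,t}$ and receive the sign $\varepsilon_{i,t}$, where
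$$x_{i,t}=\kappa10^t\sqrt d\,(e_i-\tau_{i,t-1}e_d),\qquad\tau_{i,t}=d^{-1/2}\sum_{s\le t}10^{-s}\varepsilon_{i,s}.$$
Let $\tau=(\tau_{1,n_1},\dots,\tau_{d-1,n_{d-1}},0)$, so that $|\tau|\le1/9$. Put $H=I+e_d\tau^\top$ and $U=\Lambda^{-1/2}H$. Then
$$Ux_{i,t}=\kappa\Big(10^t\sqrt{d/\lambda_i}\;e_i+(\varepsilon_{i,t}+\zeta_{i,t})e_d\Big),\qquad|\zeta_{i,t}|\le\tfrac19 .$$
It follows that $\langle e_d,US_n\rangle\ge8\kappa n/9$. Using $(a+b)(a+b)^\top\preceq2aa^\top+2bb^\top$, we also get
$$UV_nU^\top\preceq2\kappa^2\max\{\tfrac{100}{99}d,\tfrac{100}{81}n\}\,I\preceq\tfrac12I .$$

The matrix $U$ whitens $W=H^{-1}\Lambda H^{-\top}$. The singular values of $H$ lie in $[8/9,10/9]$, so the ordered eigenvalues of $W$ are within a factor $2$ of the $\lambda_i$. Let $V'$ have the ordered eigenvectors of $W$ and the eigenvalues $\lambda_i$. Then $V'\in A$ and
$$V_n\preceq W/2\preceq V'\preceq2W,\qquad\|S_n\|^2_{(V')^{-1}}\ge\tfrac12|US_n|^2\ge n/16 .$$
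Lemma 1 gives $\mathcal R(A)\gtrsim\Delta(V)$.

**The converse for boundaries.** Let $F$ be spectral and $K$-valid. Each nonempty $A_r=\{F\le r\}$ is orthogonally invariant, so
$$\sup_{A_r}\Delta+\log J(A_r)\lesssim K(r+d).$$
Let $r(k)$ be the least integer $r\ge0$ such that $A_r$ meets scale $k$. Set $f(k)=\log\big(2^{r(k)+1}J(A_{r(k)})\big)$, with $f(k)=\infty$ if there is no such $r$. Then $\sum_ke^{-f(k)}\le1$. Since $r(k(V))\le\lceil F(V)\rceil$, the claim follows. ∎

## B Proofs from Section 4

### B.1 Proof of Theorem 5

For the lower bound, apply Lemma 9 to a complete binary scale tree of depth $\min\{D(A),T-d\}$. In view of (2), it remains to prove the upper bounds when $D(A)<\infty$.

An *expert* $f$ is a sequence of Borel functions $f_t(x_1,\dots,x_t)$. It *tracks* $\theta$ on a covariate sequence if $|f_t-\langle\theta,x_t\rangle|\le T^{-2}$ for all $t\le T$.

**Step 1: Tracking gives concentration and regret.**

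**Lemma 11.** *Fix countably many experts, with positive weights $\pi_f$ summing to at most $1$. Say that a sequence with $V_T\succ0$ has cost at most $Q$ if every $\theta$ with $\|\theta\|_{V_T}\le1$ is tracked by an expert with $\log(1/\pi_f)\le Q$.*

*For every process, with probability at least $1-\delta$ and simultaneously for all $Q$, cost at most $Q$ implies $R_T\lesssim Q+\log(T/\delta)$. A single forecaster has regret at most $8Q+4$ on every sequence of cost at most $Q$.*

*Proof.* Let $L_f=\log(2/(\delta\pi_f))$ and $\alpha_f=\sqrt{L_f/2}$. By the sub-Gaussian condition, Markov's inequality and a union bound, with probability at least $1-\delta$,
$$\alpha_f\sum_tf_tY_t-\frac{\alpha_f^2}2\sum_tf_t^2\le L_f\ \text{ for all }f,\qquad\max_t|Y_t|\le\sqrt{2\log(4T/\delta)} .$$
Choose $\theta$ with $\|\theta\|_{V_T}=1$ and $\langle\theta,S_T\rangle=\sqrt{R_T}$. An expert tracking $\theta$ has $\sum_tf_t^2\le4$. Therefore
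$$\sqrt{R_T}\le\sum_tf_tY_t+\max_t|Y_t|\le2\sqrt{2L_f}+\sqrt{2\log(4T/\delta)} .$$

For regret, run exponential weights with prior $\pi$ on the predictions $\sqrt Tf_t$, clipped to $[-1,1]$. The square loss is $1/8$-exp-concave on this range, so the regret to expert $f$ is at most $8\log(1/\pi_f)$ (Cesa-Bianchi and Lugosi, 2006, Section 3.3). The least-squares solution satisfies $\|\hat\theta\|_{V_T}\le\sqrt T$. The clipped expert tracking $\hat\theta/\sqrt T$ thus loses at most $4T\cdot T^{-3/2}\le4$ more than $\hat\theta$. ∎

**Step 2: A small family of experts.**

**Lemma 12.** *There is a family of $\exp(O(d(D(A)+1)\log T))$ experts such that, on every sequence with $V_T\in A$, every $\theta$ with $\|\theta\|_{V_T}\le1$ is tracked by one of them.*

*Proof.* For a set $\mathcal C$ of whitening matrices of members of $A$, let $D(\mathcal C)$ be the largest depth of a complete binary scale tree with leaves in $\mathcal C$. Set $D(\emptyset)=-1$ and $\eta=1/(10T^2)$. We describe a predictor that receives occasional advice. Each possible record of advice defines one expert, which predicts zero if its record is malformed.

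*The predictor.* It keeps a set $\mathcal C$, initially all whitening matrices of members of $A$. It also keeps a list of earlier covariates $a_1,\dots,a_k$, called anchors, with stored values $v_1,\dots,v_k$. The list is initially empty. In round $t$, for each $c$ in the grid $(\eta^2\mathbb Z\cap[-1/\eta,1/\eta])^k$, put
$$z_c=x_t-\sum_ic_ia_i,\qquad\mathcal C_c=\{U'\in\mathcal C:|U'z_c|<\eta\}.$$
Call $c$ *plausible* if $D(\mathcal C_c)=D(\mathcal C)$. Without advice, the predictor outputs $\sum_ic_iv_i$ for the first plausible $c$, or zero if there is none, and leaves its state unchanged.

These rules are Borel. The condition $D(\cdot)\ge r$ is witnessed by finitely many matrices, and all constraints placed on $\mathcal C$ will be strict inequalities. Given the earlier discrete choices, it is therefore an open condition on the covariates.

*The advice.* Fix the sequence and $\theta$, and let $U$ whiten $V_T$. Then $|Ux_t|\le1$ for all $t$, and $|\langle\theta,z\rangle|\le|Uz|$ for all $z$. We maintain the invariants
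$$U\in\mathcal C,\qquad|v_i-\langle\theta,a_i\rangle|\le\eta^3 .$$

Suppose that a plausible $c$ exists and the first one has $|Uz_c|\le9\eta$. Then we give no advice. The prediction error is at most $9\eta+(k/\eta)\eta^3\le10\eta=T^{-2}$.

In every other round, the advice states $\langle\theta,x_t\rangle$ to accuracy $\eta^3$, and the predictor outputs this value. The advice also prescribes one of three updates.

**(a)** *The first plausible $c$ has $|Uz_c|>9\eta$.* The advice gives $\psi\in(\eta^2\mathbb Z)^d$ with $|Uz_c-\psi|<\eta$, so that $|\psi|>8\eta$. Replace $\mathcal C$ by
$$\mathcal C'=\{U'\in\mathcal C:|U'z_c-\psi|<\eta\}.$$
For the binary split $(z_c/|\psi|,\psi/|\psi|)$, all of $\mathcal C'$ has type $1$ and all of $\mathcal C_c$ has type $2$. If $D(\mathcal C')=D(\mathcal C)$, joining trees for $\mathcal C'$ and $\mathcal C_c$ would give depth $D(\mathcal C)+1$. Hence the depth drops.

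**(b)** *No $c$ is plausible, but some $c$ has $|Uz_c|<\eta$.* The advice gives this $c$, and $\mathcal C$ is replaced by $\mathcal C_c$. The depth drops because $c$ is not plausible.

**(c)** *No $c$ is plausible, and no $c$ has $|Uz_c|<\eta$.* Add $x_t$ to the anchors and store its advised value.

All updates preserve the invariants. In particular $D(\mathcal C)\ge0$, so updates (a) and (b) occur at most $D(A)$ times in total.

*The number of anchors.* Write
$$B_k=[\,Ua_1,\dots,Ua_k,\ \tfrac12\eta^2I\,],\qquad G_k=B_kB_k^\top .$$
Suppose that $\|Ux_t\|_{G_k^{-1}}\le1/\eta$. Then $Ux_t=B_kb$ for some $b$ with $|b|\le1/\eta$. Round the first $k$ entries of $b$ toward zero to obtain a grid point $c$. This gives $|Uz_c|\le\eta/2+k\eta^2<\eta$, so case (c) does not occur.

Each new anchor therefore has $\|Ux_t\|_{G_k^{-1}}>1/\eta$, and multiplies $\det G_k$ by more than $\eta^{-2}$. Thus
$$\eta^{-2k}\le\frac{\det G_k}{\det G_0}\le(1+4T\eta^{-4})^d\le\eta^{-5d},$$
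and $k\le3d$.

*Counting records.* An update (c) takes $O(\log T)$ bits to specify, including its time and value. An update (a) or (b) takes $O(d\log T)$ bits, since $k\le3d$ and $|\psi|\le2+k/\eta$. The whole record has $O(d(D(A)+1)\log T)$ bits. ∎

**Completing the proof.** Apply Lemma 11 to the experts of Lemma 12 with uniform weights. ∎

### B.2 Proof of Corollary 6

If $A$ is bounded, Theorem 2 bounds $\mathcal R(A)$. The lower bound of Theorem 5 then forces $D(A)<\infty$, and its upper bound gives logarithmic regret.

If $A$ is unbounded, Theorem 2 gives $\mathcal R(A,T)\gtrsim d^{-2}\log T$. Theorem 5 matches this order when $D(A)<\infty$, and gives linear growth when $D(A)=\infty$.

For the last claim, Theorem 5 gives
$$\min\{D(A),T_0-d\}\le16\pi d\,\mathcal R(A,T_0)<T_0/2\le T_0-d .$$
Hence $D(A)\le16\pi d\,\mathcal R(A,T_0)$, and the upper bound of Theorem 5 applies. ∎

## C Proofs from Section 5

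### C.1 Proof of Theorem 7

Let $j\ge0$ be the least integer with $2^j\ge\lambda_{\rm cor}(V_T)^{-1/2}$. Since $V_T\succeq\lambda_{\rm cor}(V_T)\,\mathrm{diag}(V_T)$,
$$|\theta_ix_{t,i}|\le2^j\|\theta\|_{V_T}\qquad\text{for all }\theta,i,t.\tag{6}$$

**The first two bounds.** Let $\|\theta\|_{V_T}\le1$ and $\eta=1/(dT^2)$. Let $\tau_i$ be the first time at which $|\theta_ix_{t,i}|>\eta$, if there is one. An expert is told $j$, the times $\tau_i$, and the numbers $\theta_ix_{\tau_i,i}$ rounded to multiples $v_i$ of $2^{-j}\eta^2$. It gives coordinate $i$ the coefficient zero before $\tau_i$, and $v_i/x_{\tau_i,i}$ from then on.

The latter coefficient has relative error at most $2^{-j}\eta$. By (6), each coordinate contributes error at most $\eta$ in every round, so the expert tracks $\theta$. For each $j$ there are $\exp(O(d(j+\log T)))$ such experts. Share the weight $2^{-j-1}$ equally among them and apply Lemma 11.

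**The polynomial-time forecaster.** We use the Vovk–Azoury–Warmuth forecaster (Vovk, 2001; Azoury and Warmuth, 2001), clipped to $[-1,1]$. With regularization $\mu$ and features in $[-1,1]^d$, its regret to any $w$ over at most $T$ rounds is at most $\mu|w|^2+d\log(1+dT/\mu)$.

Let $\theta$ be the least-squares solution, $B=2^j\sqrt T$ and $\eta=1/(dT)$. Define $\tau_i$ as above. These times cut the horizon into at most $d+1$ intervals. On an interval starting at $\tau$, let $s_i=\max_{t\le\tau}|x_{t,i}|$, and use the features
$$\tilde x_{t,i}=\mathrm{clip}_{[-1,1]}\Big(\frac{\eta\,x_{t,i}}{Bs_i}\Big),\qquad\text{with }\tilde x_{t,i}=0\text{ if }s_i=0 .$$

If $\tau_i\le\tau$, then $|\theta_i|s_i>\eta$. By (6), feature $i$ is never clipped, and $\theta_ix_{t,i}=w_i\tilde x_{t,i}$ with $|w_i|\le B^2/\eta$. Set $w_i=0$ for the remaining coordinates. On this interval they contribute at most $1/T$ to each prediction of $\theta$. As $\theta$ has total loss at most $T$, dropping them costs at most $3$ over the whole horizon.

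With $\mu=\eta^2/(dB^4)$, the regret on each interval is $O(d(j+\log T))$. The forecaster that knows $j$ and the restart times therefore has regret $O(d^2(j+\log T))$.

Finally, run exponential weights over $j\in\{0,\dots,T\}$ and all restart patterns. Use the uniform prior on $j$, and restart with probability $1/T$ in each round. This adds $O(d\log T)$ to the regret. A prediction depends on the pattern only through its last restart. So the mixture is computed by keeping one weight and one forecaster for each pair $(j,\tau)$, as in Hazan and Seshadhri (2009). If the true $j$ exceeds $T$, the trivial bound $4T$ suffices. ∎

### C.2 Proof of Theorem 8

The group $G$ is closed, and an orbit is $\rho$-bounded exactly when $g$ and $g^{-1}$ are uniformly bounded on $G$. So the orbits are bounded exactly when $G$ is compact. Corollary 6 gives part 1 and the lower bound in part 2.

**No unipotent element.** A nontrivial unipotent radical has nontrivial real points, so $G$ is reductive. By Mostow (1955), a reductive real algebraic group is closed under transposition in a suitable basis. In that basis its polar decomposition gives $gg^\top=\exp H$ for every $g\in G$, with $H$ a symmetric element of the Lie algebra $\mathfrak g$. A change of basis affects neither $\mathcal R$ nor $\mathbf{Reg}$.

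For symmetric $H\in\mathfrak g$, the map $E\mapsto[H,E]$ is self-adjoint on $\mathfrak g$ for the Frobenius inner product. Suppose that $[H,E]=aE$ with $a\ne0$ and $E\ne0$. Then $[H,E^k]=kaE^k$ for all $k$, which forces $E$ to be nilpotent. But then $\exp E\in G$ is a nontrivial unipotent element, a contradiction.

Hence the symmetric elements of $\mathfrak g$ commute, and they are diagonal in a common orthonormal basis. In that basis every $gg^\top$ is diagonal. Since
$$\lambda_{\min}(V)\,gg^\top\preceq gVg^\top\preceq\lambda_{\max}(V)\,gg^\top ,$$
we have $\lambda_{\rm cor}(gVg^\top)\ge\lambda_{\min}(V)/\lambda_{\max}(V)$. Theorem 7 completes part 2.

**A unipotent element $u\ne I$.** Let $U_0$ whiten some $V\in A$. Then $U_0u^s$ whitens a member of $A$ for every integer $s$. Choose $x$ such that $y=(u-I)x$ is nonzero and $uy=y$, so that $u^sx=x+sy$. Scale $x$ so that $\varphi=U_0y$ is a unit vector.

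Fix a depth $n$ and an integer $M\ge20|U_0x|$. Put $h_t=M20^{n-t}$. For a path $b\in\{0,1\}^n$, let $s_t=\sum_{i\le t}b_ih_i$. Label the $t$-th node of the path by the binary split $(z_t,\varphi)$, where
$$z_t=(x-s_{t-1}y)/h_t ,$$
and label its leaf by $U=U_0u^{s_n}$. Then
$$Uz_t=\frac{U_0x}{h_t}+\frac{s_n-s_{t-1}}{h_t}\,\varphi,\qquad|Uz_t-b_t\varphi|\le\frac1{20}+\frac1{19}<\frac18 .$$
This is a complete binary scale tree of depth $n$. Since $n$ is arbitrary, $D(A)=\infty$, and Corollary 6 gives part 3. ∎
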